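\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FT}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\distH}{\operatorname{dist}_H}

\title[Certified manifold fitting]{Certified manifold fitting under unbounded isotropic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Manifold fitting recovers a low-dimensional manifold from noisy data, usually with an error bound that describes the worst manifold in a smoothness class. This paper considers a compact $d$-dimensional submanifold $\M\subset\R^D$ of reach at least $\tau$, observed through $Y=X+\xi$, where $X$ has an unknown density on $\M$ and $\xi\sim\mathcal N(0,\sigma^2I_D)$. We construct an estimator $F$ of the projection $\pi$ onto $\M$ whose image is a manifold of reach at least $\tau$. It comes with a radius $\widehat\eps$, computed from the sample, that bounds the Hausdorff error over a whole $C^\alpha$ class. For sample sizes $N\asymp\sigma^{-\kappa}$ with $\kappa>2\alpha+d-2$, we determine up to constants the smallest radius that any such procedure can report on $C^\beta$ manifolds, and $\widehat\eps$ attains it for all $\beta\ge\alpha$ at once. Its exponent is an infinite staircase in $\kappa$. If the reach is the only smoothness information and $\kappa>d+4$, then on every $C^\infty$ manifold
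\[
\distH(\widehat\M,\M)\le\widehat\eps\le C\sigma\Big(\frac{\log N}{N}\Big)^{1/(d+4)},
\]
whereas no worst-case bound is of smaller order than $\sigma^2/\log(1/\sigma)$. In the $C^3$ setting of Li and Yao we obtain $F=\pi+o(\sigma^3)$ from fewer samples. At a fixed noise level, the radius adapts to every $\beta$ up to a power of $\log\log N$, and it decays at an optimal polynomial rate on algebraic manifolds.
\end{abstract}

\maketitle

\section{Introduction}

High-dimensional measurements are often governed by a few degrees of freedom, so that they lie near a submanifold $\M\subset\R^D$ of dimension $d<D$. Manifold fitting estimates $\M$, and the projection onto it, from noisy samples. The accuracy of a fit depends on how smooth $\M$ is, and this is rarely known. A bound proved under weak smoothness is then pessimistic, while a bound proved under strong smoothness may not apply. This paper constructs a fit that reports its own error, and determines how small the reported error can be.

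\subsection{Geometric intuition}
Let $Y=X+\xi$ with $X\in\M$ and $\xi\sim\mathcal N(0,\sigma^2I_D)$. To certify a fit, one has to exclude bumps of $\M$ that the fit has missed. On a $C^\alpha$ manifold, a bump of width $t$ can have height $t^\alpha$, and it carries mass $t^d$. If the bump oscillates and $t$ is well below
\[
s:=\sigma/\sqrt{\log(1/\sigma)},
\]
then the noise averages it away. Local means of polynomially many samples do not see it.

Even moments do not allow this cancellation. The bump adds $t^{2\alpha+d}$ to the local second moment of the normal coordinate, and the excess can be measured because the variance of the noise is known. However, a $C^\beta$ manifold may carry ripples of wavelength $s$ and height $s^\beta$, which add about $s^{2\beta+d}$ to the same moment. Below this level the second moment cannot tell one tall bump from many low ripples. Further data are of no use until the fourth moment is measured accurately enough, and then the pattern repeats. We prove that this alternation describes the optimal certificate exactly.

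\subsection{Current manifold fitting methods}
For small Gaussian noise, Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} construct a manifold with Hausdorff error $O(\sigma^2)$ and reach at least $c\tau$. Yao, Su, Li and Yau \cite{YSLY} obtain the error $O(\sigma^2\log(1/\sigma))$ from two local averages and $\sigma^{-d-3}$ samples.

Our starting point is the main theorem of Li and Yao \cite[Theorem 1.1]{LY}. It concerns uniform sampling on a $C^3$ manifold and a sample size of order $\sigma^{-3d-5}$. It states that a local mean $F$ satisfies $F(z)=\pi(z)+\frac d2H_{\pi(z)}\sigma^2+O(\sigma^3)$ on a tube $\Gamma$ of radius $C\sigma$, where $H$ is the mean curvature vector. It also states that $F(\Gamma)$ has Hausdorff error $O(\sigma^2)$ and reach at least $c\tau$.

Qiao and Yao \cite{QY} have since obtained the error $O_{\bP}(\sigma^2)$ for $C^2$ manifolds and nonuniform densities, using log-density ridges and $\sigma^{-d-2}\log(1/\sigma)$ samples. They prove that this is minimax at that sample size. They also review work on cancelling the leading curvature bias. Higher smoothness is exploited by Aamari and Levrard \cite{AL} for noiseless data and small bounded noise.

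At a fixed noise level, Genovese, Perone-Pacifico, Verdinelli and Wasserman \cite{GPVW} show that worst-case rates are logarithmic; see also \cite{FILN2}. Gonz\'alez-Sanz, Mordant, Samperio and Sen \cite{GMSS} reach nearly parametric local rates when the set is assumed to be algebraic.

The bounds above are fixed in advance by the assumed class. Among data-driven guarantees, Chen, Genovese and Wasserman \cite{CGW} give confidence sets for ridges of a smoothed density, and Choi \cite{Choi} gives conditional certificates that a support lies near a candidate manifold. To our knowledge, the optimal size of a confidence tube for the latent manifold under Gaussian noise has not been determined before.

\subsection{Main results}
We observe independent copies $y_1,\dots,y_N$, $N\ge32$, of
\begin{equation}\label{eq:model}
Y=X+\xi,\qquad X\sim\mu,\qquad \xi\sim\mathcal N(0,\sigma^2I_D),
\end{equation}
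where $X$ and $\xi$ are independent and $\sigma$ is known. For an integer $k\ge2$, the class $\cP^k$ consists of the laws $\mu$ that have a density between $f_-$ and $f_+$ on a compact $d$-dimensional manifold $\M$ with reach at least $\tau$ and bounded $C^k$ charts (Definition~\ref{def:class}). The density need not be continuous. We write $\M'$ for the support of $\mu'$, and similarly for other laws.

Fix an integer $\alpha\ge2$, which is the smoothness one is prepared to assume. For a failure probability $\delta\le1/N$, put
\[
\ell=\frac{\log(1/\delta)}{N},\qquad \nu=\sqrt{\sigma^d\ell}.
\]
Consider the kernel sum and its expectation,
\[
S_N(z)=\frac1N\sum_{j=1}^Ne^{-\|y_j-z\|^2/(2\sigma^2)},\qquad
S_\mu(z)=2^{-D/2}\int e^{-\|x-z\|^2/(4\sigma^2)}\,d\mu(x).
\]
With the constant $A$ of Lemma~\ref{lem:conc}, let
\begin{equation}\label{eq:C}
\cC=\{\mu'\in\cP^\alpha:\ \|S_N-S_{\mu'}\|_\infty<A\nu\}.
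\end{equation}
Let $\widehat\M$ be the support of an element of $\cC$, and define
\begin{equation}\label{eq:F}
F=\text{the nearest-point projection onto }\widehat\M,\qquad
\widehat\eps=\sup_{\mu'\in\cC}\distH(\widehat\M,\M').
\end{equation}
A procedure $(\widetilde\M,\widetilde\eps)$ is called \emph{valid} over a class if $\bP_\mu(\distH(\widetilde\M,\M)\le\widetilde\eps)\ge1-\delta$ for every $\mu$ in the class.

The \emph{small-noise regime} means that $\sigma$ is sufficiently small and
\begin{equation}\label{eq:regime}
c\,\sigma^\kappa\le\ell\le C\sigma^\kappa\log(1/\sigma)\qquad\text{for a fixed }\kappa>2\alpha+d-2.
\end{equation}
The basic example is $N\asymp\sigma^{-\kappa}$ with $\delta=1/N$. For an integer $\beta\ge\alpha$, let $m\ge0$ be the integer with
\[
d+4m(\beta-1)<\kappa\le d+4(m+1)(\beta-1),
\]
and set
\begin{equation}\label{eq:h}
h=\min\Big\{s^{\frac{2m\beta+d}{2m\alpha+d}},\ \big(\sigma^{2m+2}\nu\big)^{\frac1{(2m+2)\alpha+d}}\Big\}.
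\end{equation}
Finally, let $\Gamma=\{z:d(z,\M)\le C_\Gamma\sigma\}$ for a fixed $C_\Gamma\ge1$.

\begin{thm}\label{thm:main}
In the small-noise regime, for every $\mu\in\cP^\alpha$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $F(\Gamma)=\widehat\M$ is a compact $d$-dimensional $C^\alpha$ manifold of reach at least $\tau$, and
\[
\distH(\widehat\M,\M)\le\widehat\eps,\qquad
\sup_{z\in\Gamma}\|F(z)-\pi(z)\|\le C\sigma\,\widehat\eps^{\,1-1/\alpha}.
\]
\item[(ii)] If $\mu\in\cP^\beta$, then $\widehat\eps\le Ch^\alpha$. Hence $F(z)=\pi(z)+O(\sigma h^{\alpha-1})$ uniformly on $\Gamma$.
\end{enumerate}
The procedure does not depend on $\beta$ or on any bound for derivatives of order above $\alpha$.
\end{thm}

Both rates in (ii) are optimal up to constants. Lower bounds require a class that leaves room for perturbations. We express this through \emph{interior} laws (Definition~\ref{def:interior}); the hypotheses below hold once the constants of the class are generous enough.

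\begin{thm}\label{thm:lower}
Suppose that the uniform law on some manifold containing a flat $d$-dimensional disc is interior to $\cP^\alpha$ and to $\cP^\beta$. In the small-noise regime there is $\mu\in\cP^\beta$ such that every procedure valid over $\cP^\alpha$ satisfies
\[
\bP_\mu(\widetilde\eps\ge ch^\alpha)\ge\tfrac12 .
\]
Similarly, suppose that a statistic bounds $\sup_\Gamma\|\widetilde F-\pi\|$, for some estimator $\widetilde F$, with probability at least $1-\delta$ throughout $\cP^\alpha$. Then it is at least $c\sigma h^{\alpha-1}$ with $\bP_\mu$-probability at least $1/2$.
\end{thm}

\begin{rem}
(1) If $\beta=\alpha$, then $h=s$ for every $\kappa$. So no deterministic bound over $\cP^\alpha$ is of smaller order than $s^\alpha$, whatever the estimator and the polynomial sample size. For $\beta>\alpha$, the radius $h^\alpha$ is below this barrier by a power of $\sigma$ exactly when $\kappa>4\alpha+d-4$.

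(2) For $\beta>\alpha$, the two terms of \eqref{eq:h} take turns infinitely often as $\kappa$ grows. For example, take $d=1$, $\alpha=2$ and $\beta=3$. Then $h^\alpha=\sigma^\gamma$ up to logarithms, where
\[
\begin{array}{c|cccccc}
\kappa&(3,5]&[5,9]&[9,\frac{81}5]&[\frac{81}5,17]&[17,\frac{221}9]&\to\infty\\[2pt] \hline
\rule{0pt}{13pt}\gamma&2&\frac{\kappa+5}5&\frac{14}5&\frac{\kappa+9}9&\frac{26}9&\to3
\end{array}
\]
\end{rem}

The setting of \cite{LY} is the case $\alpha=\beta=3$. Taking $\delta=\exp(-\sigma^{-c})$ and $\kappa=n-c$, and using $h\le s$, we obtain the following.

\begin{cor}\label{cor:LY}
Let $\alpha=3$, $\mu\in\cP^3$ and $N\asymp\sigma^{-n}$ with $n>d+4$. Put $c=(n-d-4)/2$. For small $\sigma$, with probability at least $1-\exp(-\sigma^{-c})$,
\[
F(z)=\pi(z)+O\big(\sigma^3/\log(1/\sigma)\big)\qquad\text{uniformly for }z\in\Gamma,
\]
and $F(\Gamma)$ is a $d$-dimensional manifold of reach at least $\tau$ with $\distH(F(\Gamma),\M)\le Cs^3$.
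\end{cor}

\begin{rem}
We compare with the theorem of \cite{LY} as it is stated, and we do not use it. Its expansion fails for the local mean defined there. Suppose that $\M$ is flat near $x$, and let $z=x+\sigma v$ with $v$ normal. By Gaussian integration by parts, the population local mean minus $x$ has normal component $-\sigma\nabla\log(\varphi^\perp*\phi_1)(v)+o(\sigma)$. Here $\varphi^\perp$ is the normal marginal of the rescaled kernel and $\phi_1$ is the standard Gaussian density. The function $\varphi^\perp*\phi_1$ is positive, analytic and integrable, so it is not constant on any ball. The uniform error of that mean is therefore of order $\sigma$.
\end{rem}

The next theorem concerns a single manifold. We call $\M$ \emph{algebraic} if some polynomial map vanishes on $\M$ and has a differential of rank $D-d$ at each point of $\M$. Spheres and tori of revolution are examples. The \emph{fixed-noise regime} means that $\sigma>0$ is fixed and arbitrary, $\delta=1/N$, and $N$ is sufficiently large.

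\begin{thm}\label{thm:individual}
Fix $\mu\in\cP^\alpha$ and put $\eps_\infty=(\sigma^{d+4}\ell)^{\alpha/(4\alpha+2d)}$. Consider either {\rm(a)} the small-noise regime with $\kappa>4\alpha+d-4$, or {\rm(b)} the fixed-noise regime. Constants may depend on $\mu$.
\begin{enumerate}
\item[(i)] If $\M$ is $C^\infty$ in case {\rm(a)}, or algebraic in case {\rm(b)}, then $\distH(\widehat\M,\M)\le\widehat\eps\le C\eps_\infty$ with probability at least $1-\delta$.
\item[(ii)] If $\mu$ is interior to $\cP^\alpha$, then every procedure valid over $\cP^\alpha$ satisfies $\bP_\mu(\widetilde\eps\ge c\,\eps_\infty)\ge1/2$.
\end{enumerate}
\end{thm}

At fixed noise, moments of growing order are available, and validity over the larger class costs almost nothing.

\begin{thm}\label{thm:fixed}
In the fixed-noise regime, $(\widehat\M,\widehat\eps)$ is valid over $\cP^\alpha$. For each $\beta\ge\alpha$ and every $\mu\in\cP^\beta$,
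\[
\widehat\eps\le C\Big(\frac{(\log\log N)^2}{\log N}\Big)^\beta
\]
with probability at least $1-1/N$. Conversely, suppose that the uniform law on a round $d$-sphere is interior to $\cP^\beta$. Then there is $\mu\in\cP^\beta$ such that every procedure valid over $\cP^\beta$ has $\widetilde\eps\ge c(\log\log N/\log N)^\beta$ with $\bP_\mu$-probability at least $1/2$.
\end{thm}

The construction draws on three lines of earlier work.

\textbf{Test inversion.} Optimizing over all laws that fit the data is a classical way to obtain confidence bounds \cite{Donoho}. For Gaussian mixtures, Ignatiadis and Wager \cite{IW} use a uniform band around a kernel density estimate, as we do in \eqref{eq:C}.

\textbf{Positivity and moments.} Nonnegative polynomials that vanish on a support are a standard tool in super-resolution \cite{dCG} and for finite Gaussian mixtures \cite{WY}. Lower bounds by moment matching also appear in \cite{WY}. We apply these ideas to local polynomial descriptions of $\M$ of the kind used in \cite{AL}.

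\textbf{Adaptive confidence sets.} In density estimation and regression, valid uniform bands cannot adapt to unknown smoothness \cite{Low,GW}. In $L^2$, a quadratic statistic permits limited adaptation \cite{KCLi,RvdV}. Our second-moment step is a local analogue of that statistic.

\subsection{Main contribution}
Corollary~\ref{cor:LY} removes the curvature bias from the conclusion of \cite{LY}. It also lowers the sample exponent from $3d+5$ to any number above $d+4$, keeps the reach bound $\tau$, and allows nonuniform sampling. This is the case $\beta=\alpha$ of our theorem. The main contribution lies in the case $\beta>\alpha$.

\textbf{Guarantees below the worst-case barrier.} With $\alpha=2$, the procedure knows nothing about smoothness except the reach. On a $C^\infty$ manifold it nevertheless certifies the accuracy $O(\sigma^\gamma)$, for any $\gamma>2$, from $N\asymp\sigma^{-(\gamma-1)(d+4)}\log(1/\sigma)$ samples. By Theorem~\ref{thm:individual}, this sample size is optimal.

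\textbf{The exact cost of certification.} Theorems~\ref{thm:main} and~\ref{thm:lower} match up to constants for all $d$, $D$, $\alpha\le\beta$ and $\kappa>2\alpha+d-2$. They do so both for the manifold and for the projection.

\textbf{Large noise.} Theorem~\ref{thm:individual}(b) and Theorem~\ref{thm:fixed} allow $\sigma$ to exceed the reach. With $\alpha=2$, an algebraic manifold is certified at the rate $(\log N/N)^{1/(d+4)}$, and the procedure is not told that it is algebraic.

\subsection{Organization}
Section 2 fixes the model and collects geometric and probabilistic tools. Section 3 shows how $S_\mu$ determines the manifold. Section 4 passes to the sample, and Section 5 presents the pairs of laws behind the lower bounds. Section 6 concludes, and Section 7 contains the proofs.

\section{Preliminaries}

\subsection{Notations}
We write $B(z,r)$ for a closed Euclidean ball and $\phi_\sigma$ for the $\mathcal N(0,\sigma^2I)$ density in any dimension. The Fourier transform is $\FT\psi(\omega)=\int e^{-i\langle\omega,y\rangle}\psi(y)\,dy$, and the \emph{spectrum} of $\psi$ is the support of $\FT\psi$. A quantity is $O(\sigma^\infty)$ if it is $O(\sigma^n)$ for every $n$.

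Positive constants $c,C$ may change between occurrences. They, and the thresholds for $\sigma$ and $N$, may depend on the parameters of the classes involved, on $C_\Gamma$, and on $\kappa$ and the constants in \eqref{eq:regime}. In the fixed-noise regime they may also depend on $\sigma$.

\subsection{Geometric quantities of submanifolds}
Manifolds are compact, embedded and without boundary. The reach of $\M$ is at least $\tau$ if every $z$ with $d(z,\M)<\tau$ has a unique nearest point $\pi(z)\in\M$. In that case $\pi(x+v)=x$ for $x\in\M$ and $v\in T_x^\perp\M$ with $\|v\|<\tau$, and $\pi$ is $2$-Lipschitz on $\{z:d(z,\M)\le\tau/2\}$ \cite[Theorem 4.8]{Federer}.

Fix positive constants $\tau,R,f_-,f_+,L_2,L_3,\dots$, and put $r_0=\tau/8$.

\begin{definition}[Model class]\label{def:class}
A probability measure $\mu$ belongs to $\cP^k$ if it has a density with values in $[f_-,f_+]$ with respect to the volume on a $d$-dimensional $C^k$ manifold $\M\subset B(0,R)$ of reach at least $\tau$, and the following holds. For each $x\in\M$, the part of $\M$ in the cylinder
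\[
\{x+u+w:\ u\in T_x\M,\ w\in T_x^\perp\M,\ \|u\|\le r_0,\ \|w\|\le r_0\}
\]
is a graph $w=g_x(u)$ over $\|u\|\le r_0$, with $\|\nabla^jg_x\|_{\rm op}\le L_j$ for $2\le j\le k$.
\end{definition}

Note that $g_x(0)=0$, $\nabla g_x(0)=0$ and $\cP^\beta\subset\cP^\alpha$. For $k=2$, the graph condition with $L_2=C/\tau$ is a standard consequence of the reach bound.

\begin{definition}[Interior law]\label{def:interior}
A law $\mu$ is \emph{interior} to $\cP^k$ if there is $c_*>0$ with the following property. The image of $(1+\theta)\mu$ under $\mathrm{id}+V$ lies in $\cP^k$ whenever $V:\R^D\to\R^D$ is smooth, $\|V\|_{C^k}\le c_*$, $\|\theta\|_\infty\le c_*$ and $\int\theta\,d\mu=0$.
\end{definition}

Any density bounded away from $0$ and $\infty$ on any $C^k$ manifold is interior once $\tau,f_-$ are small and $R,f_+,L_2,\dots,L_k$ are large. This follows from the inverse function theorem and the stability of the reach under diffeomorphisms \cite[Theorem 4.19]{Federer}.

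Let $\mu\in\cP^2$. The charts are uniformly Lipschitz, so
\begin{equation}\label{eq:mass}
\mu(B(x,t))\ge ct^d\quad(x\in\M,\ t\le1),\qquad \mu(B(z,t))\le Ct^d\quad(z\in\R^D,\ t>0).
\end{equation}
Summing over dyadic shells gives, for a Schwartz function $K$ and $j\ge0$,
\begin{equation}\label{eq:moment}
\int\|y-z\|^j\,\Big|K\Big(\frac{y-z}r\Big)\Big|\,d\mu(y)\le C_{j,K}\,r^{d+j}\qquad(z\in\R^D,\ r>0).
\end{equation}

\subsection{Hausdorff distance and tubular neighborhoods}
The Hausdorff distance is
\[
\distH(\M,\M')=\max\Big\{\sup_{x\in\M}d(x,\M'),\ \sup_{x'\in\M'}d(x',\M)\Big\}.
\]
For $x\in\M$, write $y=x+u(y)+w(y)$ with $u(y)$ tangent and $w(y)$ normal at $x$. Define the residual $\rho_x(y)=w(y)-g_x(u(y))$ on $B(x,r_0)$. It is Lipschitz and vanishes on $\M$. For $y\in B(x,r_0/2)$ we have $\pi(y)\in B(x,r_0)$, and therefore
\begin{equation}\label{eq:residual}
\|\rho_x(y)\|\le C\,d(y,\M),\qquad y\in B(x,r_0/2).
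\end{equation}

\begin{lem}\label{lem:geom}
There are $\eps_0,r_1\in(0,r_0/4]$ with the following property. Let $\mu,\mu'\in\cP^\alpha$ and $\distH(\M,\M')=t^\alpha\le\eps_0$, and let $\pi'$ be the projection onto $\M'$.
\begin{enumerate}
\item[(i)] If $x'\in\M'$, $x=\pi(x')$ and $y\in\M'\cap B(x',r_1)$, then
$\|\rho_x(y)-\rho_x(x')\|\le Ct^{\alpha-1}\|y-x'\|$.
\item[(ii)] If $d(z,\M)\le\tau/4$, then $\|\pi(z)-\pi'(z)\|\le C(t^\alpha+d(z,\M)\,t^{\alpha-1})$.
\item[(iii)] Some $x'\in\M'$ satisfies $d(x',\M)\ge t^\alpha/4$.
\end{enumerate}
\end{lem}

\subsection{Probability preliminaries}
We use Bernstein's inequality in the following form. The mean of $N$ independent copies of a $[0,1]$-valued variable with variance at most $v$ deviates from its expectation by more than $t$ with probability at most $2\exp(-Nt^2/(2v+2t/3))$.

Call a pair $(\mu_0,\mu_1)$ \emph{indistinguishable} if the densities $p_i=\phi_\sigma*\mu_i$ satisfy
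\begin{equation}\label{eq:indist}
\int\frac{(p_0-p_1)^2}{p_1}\le\frac\ell4 .
\end{equation}
The next lemma is a form of Le Cam's two-point argument.

\begin{lem}\label{lem:twopoint}
Let $(\mu_0,\mu_1)$ be indistinguishable, and let $\vartheta_0,\vartheta_1$ be points of a metric space at distance at least $2\eps$. Suppose that statistics $\widetilde\vartheta,\widetilde\eps$ satisfy $\bP_{\mu_i}(\operatorname{dist}(\widetilde\vartheta,\vartheta_i)>\widetilde\eps)\le\delta$ for $i=0,1$. Then $\bP_{\mu_0}(\widetilde\eps\ge\eps)\ge1/2$.
\end{lem}

\section{Population-level analysis of the kernel sum}

This section is deterministic. It bounds the distance between two manifolds whose kernel sums are close.

\subsection{Band-limited test functions}
For two laws $\mu,\mu'$ and $r>0$, let $\Delta(r)$ be the least number such that
\[
\Big|\int\psi\,d(\mu-\mu')\Big|\le\Delta(r)\,r^{-D}\|\psi\|_1
\]
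for every Schwartz function $\psi$ with spectrum in $B(0,1/r)$. It measures the difference of the two laws at resolution $r$.

\begin{lem}\label{lem:dual}
For $0<r\le\sigma$, we have $\Delta(r)\le Ce^{5\sigma^2/r^2}\|S_\mu-S_{\mu'}\|_\infty$.
\end{lem}

At fixed noise, the boundedness of the supports gives a finer resolution.

\begin{lem}\label{lem:dualfixed}
In the fixed-noise regime, let $\mu,\mu'$ be laws on $B(0,R)$ with $\|S_\mu-S_{\mu'}\|_\infty\le N^{-1/3}$. Put $\Omega=c\log N/\log\log N$ with $c$ small enough. Then
\[
\Big|\int\psi\,d(\mu-\mu')\Big|\le C\Omega^De^{-\Omega}\|\psi\|_1
\]
for every Schwartz function $\psi$ with spectrum in $B(0,\Omega)$.
\end{lem}

\subsection{Stability of the manifold}
The following theorem gives one inequality for each even moment. Only one of the two manifolds needs the higher smoothness.

\begin{thm}\label{thm:stab}
Let $\mu\in\cP^\beta$, $\mu'\in\cP^\alpha$ and $\distH(\M,\M')=t^\alpha$. If $r\le c$ and $\Delta(r)\le r^{\alpha+d-1}$, then $t\le Cr$, and for every integer $j\ge0$,
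\begin{equation}\label{eq:stab}
t^{2j\alpha+d}\le C_j\big(r^{2j\beta+d}+r^{2j}\Delta(r)\big).
\end{equation}
\end{thm}

The three terms of \eqref{eq:stab} correspond to the bump, the ripples and the measurement error described in Section 1.1.

\section{Sample-level estimator and output manifold}

\subsection{Sample-level approximation}
A single concentration event underlies all the upper bounds.

\begin{lem}\label{lem:conc}
There is a constant $A$, depending only on the parameters of $\cP^2$, such that for $\delta\le1/N$, $\ell\le\sigma^d$ and $\mu\in\cP^2$,
\[
\bP_\mu(\|S_N-S_\mu\|_\infty<A\nu)\ge1-\delta .
\]
\end{lem}

The condition $\ell\le\sigma^d$ holds in both regimes.

\subsection{Output manifold}
We first make \eqref{eq:F} measurable. The class $\cP^\alpha$ is separable for the metric $\distH(\M,\M')+\|S_\mu-S_{\mu'}\|_\infty$, and $\cC$ is open in it. Fix a dense sequence, and let $\widehat\M$ be the support of its first member in $\cC$. The supremum defining $\widehat\eps$ may be restricted to this sequence. If $\cC$ is empty, use the first member of the sequence and put $\widehat\eps=2R$.

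Define the modulus
\[
\Theta(\mu)=\sup\{\distH(\M,\M'):\ \mu'\in\cP^\alpha,\ \|S_\mu-S_{\mu'}\|_\infty\le2A\nu\}.
\]
On the event of Lemma~\ref{lem:conc}, the true law $\mu\in\cP^\alpha$ belongs to $\cC$. The triangle inequality then gives
\begin{equation}\label{eq:sandwich}
\distH(\widehat\M,\M)\le\widehat\eps\le2\,\Theta(\mu).
\end{equation}
In particular, the procedure is valid over $\cP^\alpha$ whenever $\ell\le\sigma^d$.

\begin{thm}\label{thm:modulus}
The modulus satisfies the following bounds.
\begin{enumerate}
\item[(i)] In the small-noise regime, $\Theta(\mu)\le Ch^\alpha$ for $\mu\in\cP^\beta$.
\item[(ii)] In the fixed-noise regime, $\Theta(\mu)\le C((\log\log N)^2/\log N)^\beta$ for $\mu\in\cP^\beta$.
\item[(iii)] In the fixed-noise regime, $\Theta(\mu)\le C_\mu\,\eps_\infty$ if $\mu\in\cP^\alpha$ and $\M$ is algebraic.
\end{enumerate}
\end{thm}

\section{Indistinguishable manifolds}

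Each lower bound comes from one pair of laws satisfying \eqref{eq:indist}. The first pair produces the staircase. Both of its manifolds carry the same ripples, and one also has a bump. On the other, a change of density moves mass between the levels of the ripples, so as to imitate the normal moments of the bump up to order $2m+1$.

\begin{lem}\label{lem:ripple}
Under the hypotheses of Theorem~\ref{thm:lower}, there is an indistinguishable pair with $\mu_0\in\cP^\beta$, $\mu_1\in\cP^\alpha$ and $\distH(\M_0,\M_1)\ge ch^\alpha$. Moreover, some point $z_*$ within distance $\sigma$ of both manifolds has projections satisfying $\|\pi_0(z_*)-\pi_1(z_*)\|\ge c\sigma h^{\alpha-1}$.
\end{lem}

The second pair can be built on any given manifold.

\begin{lem}\label{lem:bump}
Under the hypotheses of Theorem~\ref{thm:individual}{\rm(ii)}, there is $\mu_1\in\cP^\alpha$ such that $(\mu,\mu_1)$ is indistinguishable and $\distH(\M,\M_1)\ge c\,\eps_\infty$.
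\end{lem}

The third pair consists of two rotations of a rippled sphere.

\begin{lem}\label{lem:sphere}
In the fixed-noise regime, suppose that the uniform law on a round $d$-sphere is interior to $\cP^\beta$. Then $\cP^\beta$ contains an indistinguishable pair with $\distH(\M_0,\M_1)\ge c(\log\log N/\log N)^\beta$.
\end{lem}

\section{Conclusion}

One goodness-of-fit condition on a Gaussian kernel sum yields a fitted manifold, a projection and a bound on their errors. For small noise and polynomial sample sizes, the bound is optimal up to constants in every higher smoothness class, and successive even moments govern its size.

The results have limits. The procedure uses $\sigma$ and the parameters of $\cP^\alpha$. It is defined by an optimization over manifolds, and we make no claim about running time. The lower bounds concern classes of bounded densities, so a procedure that is valid only for exactly uniform sampling might report a smaller radius. Finally, the two bounds of Theorem~\ref{thm:fixed} differ by the factor $(\log\log N)^\beta$, and we leave this gap open.

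\section{Proofs}

\subsection{Proofs of Section 2}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Assume $t>0$. Let $x'\in\M'$ and $x=\pi(x')$, and let $\Psi(v)=x'+v+g'_{x'}(v)$, $v\in T_{x'}\M'$, be the chart of $\M'$ at $x'$. Choose $r_1$ and $\eps_0$ so small that $t\le r_1$ and that $\Psi$ maps $\{\|v\|\le2r_1\}$ into $B(x,r_0/2)$. On this set, $\rho_x\circ\Psi$ has a bounded derivative of order $\alpha$, and its norm is at most $Ct^\alpha$ by \eqref{eq:residual}.

Restrict $\rho_x\circ\Psi$ to a segment of length $t$ starting at a point $v$ with $\|v\|\le r_1$. Its Taylor polynomial of degree $\alpha-1$ at $v$ is bounded by $Ct^\alpha$ on the segment. By scaling and the equivalence of norms on polynomials, the linear coefficient is at most $Ct^{\alpha-1}$. Thus
\begin{equation}\label{eq:slope}
\|\nabla(\rho_x\circ\Psi)(v)\|_{\rm op}\le Ct^{\alpha-1},\qquad\|v\|\le r_1 .
\end{equation}
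Every $y\in\M'\cap B(x',r_1)$ equals $\Psi(v)$ with $\|v\|\le\|y-x'\|$. This proves (i).

Let $P$ and $P'$ be the orthogonal projections onto $T_x\M$ and $T_{x'}\M'$. Since $u(x')=0$, we have $\nabla\rho_x(x')=I-P$. The two tangent spaces have the same dimension, so \eqref{eq:slope} at $v=0$ gives
\[
\|P-P'\|_{\rm op}=\|(I-P)P'\|_{\rm op}\le Ct^{\alpha-1}.
\]
Now let $d(z,\M)\le\tau/4$. Apply this with $x'=\pi'(z)$, and put $n=z-x'$. Then $P'n=0$ and $\|n\|\le d(z,\M)+t^\alpha\le\tau/2$. The point $\bar z=x+(I-P)n$ satisfies $\pi(\bar z)=x$ and
\[
\|z-\bar z\|\le d(x',\M)+Ct^{\alpha-1}\|n\|.
\]
As $\pi$ is $2$-Lipschitz,
\begin{equation}\label{eq:proj}
\|\pi(z)-x'\|\le3\,d(x',\M)+Ct^{\alpha-1}\|n\| .
\end{equation}
This proves (ii).

If the Hausdorff distance is attained at a point of $\M'$, then (iii) is clear. Otherwise take $z\in\M$ with $d(z,\M')=t^\alpha$. Then \eqref{eq:proj} reads $t^\alpha\le3\,d(x',\M)+Ct^{2\alpha-1}$, which gives (iii) when $\eps_0$ is small.
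\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
Let $E=\{\operatorname{dist}(\widetilde\vartheta,\vartheta_0)\le\widetilde\eps<\eps\}$. On $E$ we have $\operatorname{dist}(\widetilde\vartheta,\vartheta_1)>\widetilde\eps$, so $\bP_{\mu_1}(E)\le\delta$. The left side of \eqref{eq:indist} dominates the Kullback--Leibler divergence $\mathrm{KL}(p_0\|p_1)$. By the data processing inequality,
\[
\tfrac14\log(1/\delta)\ge N\,\mathrm{KL}(p_0\|p_1)\ge\bP_{\mu_0}(E)\log(1/\delta)-\log2 .
\]
Since $\delta\le1/32$, we get $\bP_{\mu_0}(\widetilde\eps<\eps)\le\bP_{\mu_0}(E)+\delta\le\frac14+\frac15+\frac1{32}<\frac12$.
\end{proof}

\subsection{Proofs of Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We have $S_\mu=G*\mu$, where $G$ is even and $\FT G(\omega)=(2\pi\sigma^2)^{D/2}e^{-\sigma^2\|\omega\|^2}$. Let $\chi$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Define $U$ by $\FT U(\omega)=\chi(r\omega)/\FT G(\omega)$. If $\psi$ has spectrum in $B(0,1/r)$, then $\psi=G*U*\psi$, so
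\[
\Big|\int\psi\,d(\mu-\mu')\Big|=\Big|\int(U*\psi)(S_\mu-S_{\mu'})\Big|\le\|U\|_1\|\psi\|_1\|S_\mu-S_{\mu'}\|_\infty .
\]
A dilation of $\FT U$ does not change $\|U\|_1$. The function $\chi(\omega)e^{\sigma^2\|\omega\|^2/r^2}$ is supported in $B(0,2)$, and its derivatives up to order $D+1$ are at most $Ce^{5\sigma^2/r^2}$. Its inverse transform is therefore at most $Ce^{5\sigma^2/r^2}(1+\|y\|)^{-D-1}$. Hence $\|U\|_1\le C\sigma^{-D}e^{5\sigma^2/r^2}$, and $\sigma^{-D}\le r^{-D}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dualfixed}]
The function $S_\mu$ is a constant multiple of the density of $X+\sqrt2\xi$. Both $S_\mu$ and $S_{\mu'}$ have Gaussian tails. Taking the geometric mean of the tail bound and the hypothesis gives
\[
|S_\mu(z)-S_{\mu'}(z)|\le CN^{-1/6}e^{-c\|z\|^2}.
\]
Let $\|\omega\|\le\Omega$ and $H_j(z)=\bE(\langle\omega,z\rangle+i\sqrt2\langle\omega,\xi\rangle)^j$. The rotation invariance of a complex Gaussian variable gives $\bE H_j(x+\sqrt2\xi)=\langle\omega,x\rangle^j$. Also $|H_j(z)|\le(C\Omega)^j(\|z\|+\sqrt j)^j$. Integrating $H_j$ against $S_\mu-S_{\mu'}$, we obtain
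\[
\Big|\int\langle\omega,x\rangle^j\,d(\mu-\mu')(x)\Big|\le CN^{-1/6}(C\Omega)^j\,j!\,.
\]
Expand $e^{-i\langle\omega,x\rangle}$ up to degree $k-1$, where $k=\lceil e^2(R+1)\Omega\rceil$. On $B(0,R)$ the remainder is at most $(eR\Omega/k)^k\le e^{-\Omega}$. Thus
\[
|\FT(\mu-\mu')(\omega)|\le CN^{-1/6}(C\Omega)^k+2e^{-\Omega}.
\]
If the constant in $\Omega$ is small, the first term is at most $N^{-1/7}\le e^{-\Omega}$. Fourier inversion and $|\FT\psi|\le\|\psi\|_1$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Assume $t>0$. Fix a Schwartz function $K\ge0$ with spectrum in $B(0,1)$ and $K\ge1$ on $B(0,1)$. One can take a multiple of $K_0^2$, where $\FT K_0$ is an even nonnegative bump supported in $B(0,1/2)$. Write $K_z(y)=K((y-z)/r)$. The product of $K_z$ with any polynomial has spectrum in $B(0,1/r)$.

\emph{Step 1: a rough bound.} Let $z\in\M'\setminus\M$. By \eqref{eq:mass}, by \eqref{eq:moment} with $j=1$, and by $\Delta(r)\le r^{d+1}$,
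\[
cr^d\le\int K_z\,d\mu'\le\int K_z\,d\mu+C\Delta(r)\le\frac{Cr^{d+1}}{d(z,\M)}+Cr^{d+1}.
\]
For small $r$ this gives $d(z,\M)\le Cr$. The same holds with the manifolds exchanged. Hence $t^\alpha\le Cr\le\eps_0$, and Lemma~\ref{lem:geom} applies.

\emph{Step 2: a polynomial that nearly vanishes on $\M$.} Take $x'$ from Lemma~\ref{lem:geom}(iii), and use the coordinates $u,w$ at $x=\pi(x')$. Let $T$ be the Taylor polynomial of $g_x$ at $0$ of degree $\beta-1$, and put
\[
q(y)=w(y)-T(u(y)).
\]
Since $u(x')=0$, we have $\|u(y)\|\le\|y-x'\|$ and $q(x')=\rho_x(x')=x'-x$. In particular,
\[
t^\alpha/4\le\|q(x')\|\le t^\alpha .
\]
On $B(x',r_1)$, Taylor's theorem gives $\|q(y)-\rho_x(y)\|\le C\|y-x'\|^\beta$. On the rest of $B(0,R)$, the map $q$ is bounded and $\|y-x'\|\ge r_1$. Together with Lemma~\ref{lem:geom}(i), these facts yield
\begin{align}
\|q(y)\|&\le C\|y-x'\|^\beta,&&y\in\M,\label{eq:qM}\\
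\|q(y)-q(x')\|&\le C\big(t^{\alpha-1}\|y-x'\|+\|y-x'\|^\alpha\big),&&y\in\M'.\label{eq:qM'}
\end{align}
The coefficients of $q$ are bounded, and $\|q(x')\|\le Cr$ by Step 1. Therefore
\begin{equation}\label{eq:qall}
\|q(x'+rz)\|\le Cr(1+\|z\|)^\beta\quad(z\in\R^D),\qquad r^{-D}\int_{\R^D}\|q\|^iK_{x'}\le C_i\,r^i\quad(i\ge0).
\end{equation}

\emph{Step 3: the first moment.} Let $e=q(x')/\|q(x')\|$ and $\psi=\langle e,q\rangle K_{x'}$. By \eqref{eq:qM}, \eqref{eq:qM'}, \eqref{eq:mass} and \eqref{eq:moment},
\[
\int\psi\,d\mu'\ge ct^\alpha r^d-C(t^{\alpha-1}r+r^\alpha)r^d,\qquad\Big|\int\psi\,d\mu\Big|\le Cr^{\beta+d}.
\]
By \eqref{eq:qall}, the two integrals differ by at most $Cr\Delta(r)\le Cr^{\alpha+d}$. So $t^\alpha\le C(t^{\alpha-1}r+r^\alpha)$, which implies $t\le Cr$. This also proves \eqref{eq:stab} for $j=0$.

\emph{Step 4: even moments.} By \eqref{eq:qM'} and $t\le Cr$, there is a small constant $c'>0$ such that
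\begin{equation}\label{eq:cap}
\|q\|\ge t^\alpha/8\quad\text{and}\quad K_{x'}\ge1\qquad\text{on }\M'\cap B(x',c't).
\end{equation}
Let $\psi=\|q\|^{2j}K_{x'}$, which is a nonnegative polynomial multiple of $K_{x'}$. Then $\int\psi\,d\mu'\ge c_jt^{2j\alpha+d}$ by \eqref{eq:cap} and \eqref{eq:mass}. Also $\int\psi\,d\mu\le C_jr^{2j\beta+d}$ by \eqref{eq:qM} and \eqref{eq:moment}. By \eqref{eq:qall}, the two integrals differ by at most $C_jr^{2j}\Delta(r)$. This proves \eqref{eq:stab}.
\end{proof}

\subsection{Proofs of Section 4}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Put $\lambda=\log(1/\delta)\ge\log N$. Then $1/N\le\ell\le\nu\le\sigma^d$ and $N\nu^2=\sigma^d\lambda$. Each summand of $S_N(z)$ lies in $[0,1]$, and its variance is at most $S_\mu(z)\le C\sigma^d$ by \eqref{eq:moment}. For $A_0\ge1$, Bernstein's inequality gives
\[
\bP(|S_N(z)-S_\mu(z)|>A_0\nu)\le2e^{-cA_0\lambda}.
\]
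With probability at least $1-\delta/2$, all $N$ noise vectors have norm at most $C\sigma\sqrt\lambda$. On that event, $S_N$ and $S_\mu$ are both at most $1/N$ outside $B(0,R+C'\sigma\sqrt\lambda)$. Since $1/\sigma\le N$, this ball has a $(\sigma/N)$-net with at most $e^{C\lambda}$ points. For $A_0$ large, a union bound shows that the deviation is at most $A_0\nu$ on the net with probability at least $1-\delta/2$. Both functions are $(1/\sigma)$-Lipschitz, so the lemma holds with $A=A_0+3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
Let $\mu'\in\cP^\alpha$ satisfy $\|S_\mu-S_{\mu'}\|_\infty\le2A\nu$, and write $\distH(\M,\M')=t^\alpha$. We may assume $t>0$.

(i) By \eqref{eq:regime} and the choice of $m$, there is $\eta>0$ such that, for small $\sigma$,
\begin{equation}\label{eq:nu}
\nu\le\sigma^{\alpha+d-1+2\eta},\qquad
\sigma^{2m}\nu\le\sigma^{2m\beta+d+2\eta},\qquad
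\sigma^{2m+2}\nu\ge c\,\sigma^{(2m+2)\beta+d}.
\end{equation}
First take $r=\sqrt{5/\eta}\,s\le\sigma$. Lemma~\ref{lem:dual} gives $\Delta(r)\le C\nu\sigma^{-\eta}$. The spare factor $\sigma^\eta$ in \eqref{eq:nu} absorbs constants and logarithms, so $\Delta(r)\le r^{\alpha+d-1}$ and $r^{2m}\Delta(r)\le r^{2m\beta+d}$. Theorem~\ref{thm:stab} with $j=m$ yields
\[
t^{2m\alpha+d}\le Cs^{2m\beta+d}.
\]
Next take $r=\sigma$. Then $\Delta(\sigma)\le C\nu\le\sigma^{\alpha+d-1}$. Theorem~\ref{thm:stab} with $j=m+1$ and the last part of \eqref{eq:nu} yield
\[
t^{(2m+2)\alpha+d}\le C\sigma^{2m+2}\nu .
\]
The two bounds together say that $t\le Ch$.

(ii) For large $N$ we have $2A\nu\le N^{-1/3}$, so Lemma~\ref{lem:dualfixed} applies. Put $j=\lceil\log\Omega\rceil$ and $r=j/\Omega$. Then $\Delta(r)\le Cj^De^{-\Omega}\le r^{\alpha+d-1}$. We may therefore use $x'$, $q$ and \eqref{eq:qM}--\eqref{eq:cap} from the proof of Theorem~\ref{thm:stab}.

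Let $\psi=\|q\|^2K_{x'}$. By \eqref{eq:qall}, $0\le\psi\le1$ and $\|\psi\|_1\le1$ for large $N$. By \eqref{eq:qM}, $\psi\le Cr^{2\beta}$ on $\M$. The power $\psi^j$ has spectrum in $B(0,j/r)=B(0,\Omega)$, and $\|\psi^j\|_1\le1$. Lemma~\ref{lem:dualfixed} and \eqref{eq:cap} now give, with constants independent of $j$,
\[
ct^d(t^\alpha/8)^{2j}\le\int\psi^j\,d\mu'\le(Cr^{2\beta})^j+C\Omega^De^{-\Omega}\le2(Cr^{2\beta})^j.
\]
The last step uses $r^{2\beta j}\ge e^{-C\log^2\Omega}$. If $t^\alpha\ge r^\beta$, then $t^d\ge\Omega^{-\beta d/\alpha}\ge e^{-Cj}$, and taking $2j$-th roots gives $t^\alpha\le Cr^\beta$. So this bound holds in every case. Finally, $r\le C(\log\log N)^2/\log N$.

(iii) Let $Q$ be a polynomial map as in the definition of an algebraic manifold. Its differential is injective on each normal space. By compactness, $\|Q(y)\|\ge c\,d(y,\M)$ near $\M$. By (ii) with $\beta=\alpha$, the number $t$ tends to $0$ uniformly in $\mu'$.

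Take $x'$ from Lemma~\ref{lem:geom}(iii). Lemma~\ref{lem:geom}(i) and \eqref{eq:residual} give $d(y,\M)\ge ct^\alpha$ on $\M'\cap B(x',c't)$ for a small constant $c'$. The function $\psi(y)=\|Q(y)\|^2K((y-x')/\sigma)$ is nonnegative, vanishes on $\M$, and has spectrum in $B(0,1/\sigma)$. By Lemma~\ref{lem:dual},
\[
ct^{2\alpha+d}\le\int\psi\,d(\mu'-\mu)\le C\Delta(\sigma)\le C\nu .
\]
Since $\sigma$ is fixed, this gives $t^\alpha\le C\eps_\infty$.
\end{proof}

\subsection{Proofs of Section 5}

\begin{proof}[Proof of Lemma~\ref{lem:ripple}]
The ratio $(2k\beta+d)/(2k\alpha+d)$ is nondecreasing in $k$ and lies in $[1,\beta/\alpha]$. Hence \eqref{eq:h} and the last part of \eqref{eq:nu} give, for small $\sigma$,
\begin{equation}\label{eq:hfacts}
\begin{gathered}
h\le s,\qquad s^\beta\le h^\alpha,\qquad h^{(2m+2)\alpha+d}\le\sigma^{2m+2}\nu,\\
h^{2k\alpha+d}\le s^{2k\beta+d}\quad(0\le k\le m).
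\end{gathered}
\end{equation}

\emph{Step 1: ripples and a bump.} Fix an integer $J\ge\max\{\kappa,2m+2\}$. Let $E$ be a real Schwartz function on $\R^d$ with spectrum in $B(0,1/(2J))$, $E(0)=1$ and $\|\nabla E(0)\|=1$. For instance, multiply an even function with this spectrum by $1+u_1$ and normalize. Put
\[
r=c_1s,\qquad t=c_2h,\qquad\lambda=c_0r^\beta,\qquad\eps=c_0t^\alpha,
\]
where $1/(32c_1^2)=4J+d+2$. The constant $c_0\le1$ is fixed in Step 3, independently of $c_2$. The constant $c_2\le c_1/(2J+1)$ is chosen last, and the constants $C$ below do not depend on it. Define on $\R^d$
\[
g_0(u)=\lambda\cos(u_1/r),\qquad b(u)=\eps\cos(u_1/t)\,E(u/t),\qquad g_1=g_0+b,
\]
and
\[
a_j=g_1^j-g_0^j=\sum_{i=1}^j\binom ji b^ig_0^{j-i}\qquad(0\le j\le J).
\]
For small $\sigma$ we have $|g_0|+|b|\le Cs^2\le\sigma^2$.

\emph{Step 2: a density that imitates the bump.} Let $\Lambda$ be a real Schwartz function with $\FT\Lambda=1$ on $B(0,1/4)$ and spectrum in $B(0,1/2)$. Put $\Lambda_r=r^{-d}\Lambda(\cdot/r)$. The functions $1,\cos,\dots,\cos^J$ are linearly independent, so there are real polynomials $Q_j$ with
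\[
\frac1{2\pi}\int_0^{2\pi}Q_j(\cos x)\cos^ix\,dx=\mathbf 1\{i=j\},\qquad0\le i,j\le J.
\]
Define
\[
\theta(u)=\sum_{j=1}^{2m+1}\lambda^{-j}\,(\Lambda_r*a_j)(u)\;Q_j(\cos(u_1/r)).
\]

We first bound $\theta$. For odd $i\le J$, the function $\cos^i$ has only odd harmonics, and $E^i$ has spectrum in $B(0,1/2)$. So on the spectrum of $b^ig_0^{j-i}$,
\[
|\omega_1|\ge\frac1{2t}-\frac Jr\ge\frac1{2r},
\]
and convolution with $\Lambda_r$ annihilates this term. For even $i=2k\le2m$, \eqref{eq:hfacts} gives
\[
\lambda^{-j}\|\Lambda_r*(b^ig_0^{j-i})\|_\infty\le Cr^{-d}t^d\Big(\frac\eps\lambda\Big)^{2k}=C\,\frac{t^{2k\alpha+d}}{r^{2k\beta+d}}\le Cc_2^d .
\]
Thus $\|\theta\|_\infty\le Cc_2^d$.

Next, $Q_j(\cos x)\cos^ix-\mathbf 1\{i=j\}$ is a trigonometric polynomial without constant term, and $\Lambda_r*a_j$ has spectrum in $B(0,1/(2r))$. Hence, on $B(0,1/(4r))$, the transform of $\theta g_0^i$ equals $\FT a_i$ for $1\le i\le2m+1$, and it vanishes for the other $i\in\{0,\dots,J\}$. In particular $\int\theta=0$. For the functions
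\[
n_j=g_1^j-(1+\theta)g_0^j=a_j-\theta g_0^j
\]
we conclude that, on $B(0,1/(4r))$,
\begin{equation}\label{eq:lowfreq}
\FT n_j=0\quad(0\le j\le2m+1),\qquad\FT n_j=\FT a_j\quad(2m+2\le j\le J).
\end{equation}

For $2m+2\le j\le J$, we use $\max\{\eps,\lambda\}\le h^\alpha\le\sigma$ and \eqref{eq:hfacts} to get
\begin{equation}\label{eq:highmoments}
\sigma^{-j}\|a_j\|_1\le Ct^d(h^\alpha/\sigma)^{2m+2}\le Cc_2^d\,\nu .
\end{equation}

\emph{Step 3: the two laws.} Let $\mu_*$ be the uniform law in the hypothesis. Choose Euclidean coordinates $y=(u,w,w')\in\R^d\times\R\times\R^{D-d-1}$ and $r_*>0$ so that $\M_*\cap B(0,4r_*)$ is the disc $\{w=0,\ w'=0\}$ in that ball. On this disc, $\mu_*=f_*\,du$ for a constant $f_*$. Let $\zeta:\R^D\to[0,1]$ be smooth, equal to $1$ on $B(0,2r_*)$ and supported in $B(0,3r_*)$. Put
\[
\widetilde g_1(u)=g_0(u)+\zeta(3u,0,0)\,b(u),\qquad
\widetilde\theta(u)=(\theta(u)-\bar\theta)\,\mathbf 1\{\|u\|\le r_*\},
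\]
where $\bar\theta$ is the mean of $\theta$ over $\|u\|\le r_*$. We regard $\widetilde\theta$ as a function on $\M_*$ that vanishes off the disc.

We have $|a_j|\le C|b|$, and $b$ and $\Lambda_r$ have Schwartz decay at scales below $\sigma$. The factors $\lambda^{-j}$ grow only polynomially in $1/\sigma$. Therefore $\int_{\|u\|>r_*/2}(|b|+|\theta|)=O(\sigma^\infty)$. Since $\int\theta=0$, also $\bar\theta=O(\sigma^\infty)$. The functions $\widetilde n_j=\widetilde g_1^j-(1+\widetilde\theta)g_0^j$ are bounded and supported in $\|u\|\le r_*$, and
\begin{equation}\label{eq:cutoff}
\|\widetilde n_j-n_j\|_1=O(\sigma^\infty),\qquad\|n_j\|_1\le C\qquad(0\le j\le J).
\end{equation}

Let $e$ be the unit vector of the $w$-axis. Let $\mu_0$ be the image of $(1+\widetilde\theta)\mu_*$ under $y\mapsto y+\zeta(y)g_0(u)e$, and let $\mu_1$ be the image of $\mu_*$ under $y\mapsto y+\zeta(y)\widetilde g_1(u)e$. The first displacement has $C^\beta$ norm at most $C'c_0$, and the second has $C^\alpha$ norm at most $C'c_0$, with $C'$ independent of $c_0$ and $c_2$. So $\mu_0\in\cP^\beta$ and $\mu_1\in\cP^\alpha$ when $c_0$ and $c_2$ are small.

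\emph{Step 4: separation.} The point $(0,\lambda+\eps,0)$ lies on $\M_1$, while $w\le\lambda$ on $\M_0$ in a fixed neighborhood of the origin. Hence $\distH(\M_0,\M_1)\ge\eps$.

Let $z_*=(0,\lambda+\sigma,0)$. It is within distance $\sigma$ of both manifolds, and $\pi_0(z_*)=(0,\lambda,0)$. Also $\pi_1(z_*)=(v,g_1(v),0)$ for some $\|v\|\le\sigma$, and minimality gives
\[
v=(\lambda+\sigma-g_1(v))\nabla g_1(v).
\]
Since $\|\nabla g_1(0)\|=\eps/t$ and $\nabla^2g_1$ is bounded, we get $\|v\|\ge\frac\sigma2(\eps/t-C\|v\|)$. For small $\sigma$ this gives
\[
\|\pi_0(z_*)-\pi_1(z_*)\|\ge\|v\|\ge\frac{\sigma\eps}{4t}=\frac{c_0}4\,\sigma t^{\alpha-1}.
\]

\emph{Step 5: indistinguishability.} The two laws differ only over $\|u\|\le r_*$. So $(p_1-p_0)(y)$ equals
\[
f_*\phi_\sigma(w')\int_{\|v\|\le r_*}\phi_\sigma(u-v)\Big[\phi_\sigma(w-\widetilde g_1(v))-(1+\widetilde\theta(v))\,\phi_\sigma(w-g_0(v))\Big]dv .
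\]
For $|g|\le\sigma$ and $j\le J+1$,
\[
|\partial_g^j\phi_\sigma(w-g)|\le C\sigma^{-j}\phi_\sigma(w)e^{2|w|/\sigma},\qquad
\phi_\sigma(w-g)\ge c\,\phi_\sigma(w)e^{-|w|/\sigma}.
\]
Let $W=\phi_\sigma*\mathbf 1\{\|\cdot\|\le2r_*\}$ on $\R^d$. Expand in $g$ up to degree $J$, and use $|g_0|,|\widetilde g_1|\le\sigma^2$. This gives
\begin{align*}
|p_1-p_0|(y)&\le C\phi_\sigma(w')\phi_\sigma(w)e^{2|w|/\sigma}\Big[\sum_{j=0}^J\sigma^{-j}|\phi_\sigma*\widetilde n_j|(u)+\sigma^{J+1}W(u)\Big],\\
p_1(y)&\ge c\,\phi_\sigma(w')\phi_\sigma(w)e^{-|w|/\sigma}\,W(u).
\end{align*}
Integrating over $w$ and $w'$, we obtain
\[
\int\frac{(p_0-p_1)^2}{p_1}\le C\sum_{j=0}^J\sigma^{-2j}\int_{\R^d}\frac{(\phi_\sigma*\widetilde n_j)^2}{W}+C\sigma^{2J+2}.
\]
On $\|u\|\le3r_*/2$ we have $W\ge1/2$. Outside this ball, $|\phi_\sigma*\widetilde n_j|\le CW$, and the integral of $|\phi_\sigma*\widetilde n_j|$ is $O(\sigma^\infty)$. By \eqref{eq:cutoff} and Young's inequality, the $j$-th integral on the right is therefore at most $C\|\phi_\sigma*n_j\|_2^2+O(\sigma^\infty)$.

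Apply Plancherel's identity and split the frequencies at $\|\omega\|=1/(4r)$:
\[
\|\phi_\sigma*n_j\|_2^2\le C\sigma^{-d}\Big(\sup_{\|\omega\|\le1/(4r)}|\FT n_j(\omega)|^2+\|n_j\|_1^2\,e^{-\sigma^2/(32r^2)}\Big).
\]
The exponential equals $\sigma^{4J+d+2}$ by the choice of $c_1$. Using \eqref{eq:lowfreq} and \eqref{eq:highmoments}, we arrive at
\[
\int\frac{(p_0-p_1)^2}{p_1}\le Cc_2^{2d}\sigma^{-d}\nu^2+O(\sigma^{2J+2})=Cc_2^{2d}\,\ell+o(\ell).
\]
This is at most $\ell/4$ when $c_2$ and then $\sigma$ are small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
Put $t=c_2\eps_\infty^{1/\alpha}$, with $c_2\le1$ chosen last. In case (a), $t\le\sigma^{1+\eta}$ for some $\eta>0$. In case (b), $t\to0$ with $\sigma$ fixed. In both cases $t/\sigma\to0$, and there is a fixed integer $k>\alpha$, independent of $c_2$, such that
\begin{equation}\label{eq:k}
(t/\sigma)^k\le t^\alpha/\sigma .
\end{equation}

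Let $n$ be the dimension of the space of polynomials of degree below $k$ on $\R^D$. Fix $x\in\M$ and a unit vector $e\in T_x^\perp\M$. In the chart at $x$, choose points $x_0,\dots,x_n\in\M\cap B(x,Ct)$ at mutual distances at least $2t$. Let $\zeta:\R^D\to[0,1]$ be smooth and supported in the open unit ball, with $\zeta(0)=1$. By linear algebra there are numbers $\gamma_i$ with $\max_i|\gamma_i|=1$ such that
\[
b(y)=c_0t^\alpha\sum_{i=0}^n\gamma_i\,\zeta\Big(\frac{y-x_i}t\Big)
\]
is orthogonal in $L^2(\mu)$ to all polynomials of degree below $k$. Let $\mu_1$ be the image of $\mu$ under $\mathrm{id}+be$. It lies in $\cP^\alpha$ when $c_0$ is small. If $|\gamma_i|=1$, then $\|\rho_x(x_i+b(x_i)e)\|=c_0t^\alpha$. So \eqref{eq:residual} gives $\distH(\M,\M_1)\ge ct^\alpha$.

Write $p_0=\phi_\sigma*\mu$ and $\varrho=\|y-x\|/\sigma$. For $v\in B(x,\sigma)$ and $j\le k+1$,
\[
\|\nabla^j\phi_\sigma(y-v)\|_{\rm op}\le C\sigma^{-D-j}e^{2\varrho-\varrho^2/2}.
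\]
In the identity
\[
(p_1-p_0)(y)=\int\big[\phi_\sigma(y-v-b(v)e)-\phi_\sigma(y-v)\big]\,d\mu(v),
\]
expand to first order in $b(v)$. Then expand $v\mapsto\partial_e\phi_\sigma(y-v)$ about $x$ up to degree $k-1$. The polynomial part integrates to zero against $b\,d\mu$. The support of $b$ lies in $B(x,Ct)$, which has mass at most $Ct^d$. With \eqref{eq:k}, we get
\[
|p_1-p_0|(y)\le Ct^d\Big(\frac{t^{2\alpha}}{\sigma^2}+\frac{t^{\alpha+k}}{\sigma^{k+1}}\Big)\frac{e^{2\varrho-\varrho^2/2}}{\sigma^D}\le\frac{Ct^{2\alpha+d}}{\sigma^{D+2}}\,e^{2\varrho-\varrho^2/2}.
\]
Moreover $\mu_1(B(x,\sigma))\ge\mu(B(x,\sigma/2))\ge c\sigma^d$, so $p_1(y)\ge c\sigma^{d-D}e^{-\varrho-\varrho^2/2}$. Hence
\[
\int\frac{(p_0-p_1)^2}{p_1}\le\frac{Ct^{4\alpha+2d}}{\sigma^{d+4}}=Cc_2^{4\alpha+2d}\,\ell,
\]
which is at most $\ell/4$ for small $c_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
Choose coordinates in which the sphere is centered at the origin of $\R^{d+1}\times\{0\}$, and let $\mu_*$ be its uniform law. Let $\vartheta$ be the polar angle in the first two coordinates, and let $O_\varphi$ be the rotation by $\varphi$ in these coordinates. Take a smooth compactly supported function $\zeta$ that is invariant under all $O_\varphi$, vanishes near their common fixed space, and equals $1$ at some point of the sphere. Put
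\[
k=\Big\lceil\frac{3\log N}{\log\log N}\Big\rceil,\qquad V(y)=c_0k^{-\beta}\cos(k\vartheta)\,\zeta(y)\,y .
\]
Let $\mu_0$ and $\mu_1$ be the images of $\mu_*$ under $\mathrm{id}+V$ and $\mathrm{id}-V$. Both lie in $\cP^\beta$ for small $c_0$. Their supports are uniformly Lipschitz radial graphs whose radii differ by $ck^{-\beta}$ in some direction. Hence $\distH(\M_0,\M_1)\ge ck^{-\beta}$.

The rotation $O_{\pi/k}$ exchanges $\mu_0$ and $\mu_1$. If $Q$ is a polynomial of degree below $k$, then $\varphi\mapsto\int Q\circ O_\varphi\,d\mu_0$ is a trigonometric polynomial of degree below $k$ with period $2\pi/k$. It is therefore constant, and $\int Q\,d\mu_0=\int Q\,d\mu_1$.

For $x$ in either support, the ratio $\phi_\sigma(y-x)/\phi_\sigma(y)$ is the value at $\lambda=1$ of the entire function
\[
\lambda\mapsto\exp\big(\lambda\langle x,y\rangle/\sigma^2-\lambda^2\|x\|^2/(2\sigma^2)\big).
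\]
Its Taylor polynomial of degree $k-1$ is a polynomial in $x$ of degree below $k$. By Cauchy's estimate on $|\lambda|=\sqrt k$, the remainder is at most $2k^{-k/2}e^{C\sqrt k\|y\|+Ck}$. Also $p_1(y)\ge c\,\phi_\sigma(y)e^{-C\|y\|}$. Thus, for large $N$,
\[
\int\frac{(p_0-p_1)^2}{p_1}\le Ck^{-k}e^{Ck}\int\phi_\sigma(y)e^{C\sqrt k\|y\|}\,dy\le\Big(\frac Ck\Big)^k\le N^{-2}\le\frac\ell4 .\qedhere
\]
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conc}. By construction, $\widehat\M$ is a $C^\alpha$ manifold of reach at least $\tau$. By \eqref{eq:sandwich} and Theorem~\ref{thm:modulus}(i) with $\beta=\alpha$,
\[
\distH(\widehat\M,\M)\le\widehat\eps\le Cs^\alpha\le\sigma^\alpha .
\]
So $F$ is well defined on $\Gamma$, and $\widehat\M\subset\Gamma$. It follows that $F(\Gamma)=\widehat\M$. Lemma~\ref{lem:geom}(ii) gives, on $\Gamma$,
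\[
\|F-\pi\|\le C\big(\widehat\eps+\sigma\,\widehat\eps^{\,1-1/\alpha}\big)\le C\sigma\,\widehat\eps^{\,1-1/\alpha}.
\]
This proves (i). Part (ii) follows from \eqref{eq:sandwich} and Theorem~\ref{thm:modulus}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the pair of Lemma~\ref{lem:ripple} and set $\mu=\mu_0$. Apply Lemma~\ref{lem:twopoint} first with $\vartheta_i=\M_i$ and the Hausdorff distance. Apply it again with $\vartheta_i=\pi_i(z_*)$ and $\widetilde\vartheta=\widetilde F(z_*)$, noting that $z_*$ lies in the tube $\Gamma$ of both manifolds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:individual}]
For (i) in case (a), choose $\beta\ge\alpha$ with $\kappa\le d+4(\beta-1)$. Then $m=0$ and $h^\alpha\le(\sigma^2\nu)^{\alpha/(2\alpha+d)}=\eps_\infty$. By compactness, $\mu\in\cP^\beta$ for suitable $L_{\alpha+1},\dots,L_\beta$. The procedure does not depend on these constants, so Theorem~\ref{thm:main} applies. In case (b), use \eqref{eq:sandwich} and Theorem~\ref{thm:modulus}(iii). Part (ii) follows from Lemmas~\ref{lem:bump} and~\ref{lem:twopoint}.
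\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Validity and the upper bound follow from Lemma~\ref{lem:conc}, \eqref{eq:sandwich} and Theorem~\ref{thm:modulus}(ii). The lower bound follows from Lemmas~\ref{lem:sphere} and~\ref{lem:twopoint}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.} 47 (2019).

\bibitem{CGW} Y.-C.~Chen, C.~R.~Genovese and L.~Wasserman. Asymptotic theory for density ridges. \emph{Ann. Statist.} 43 (2015).

\bibitem{Choi} U~J.~Choi. Manifold hypothesis: conditional certificates and consistent intrinsic dimension estimation. arXiv:2609.21311, 2026.

\bibitem{dCG} Y.~de Castro and F.~Gamboa. Exact reconstruction using Beurling minimal extrapolation. \emph{J. Math. Anal. Appl.} 395 (2012).

\bibitem{Donoho} D.~L.~Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.} 16 (1988).

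\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93 (1959).

\bibitem{FILN} C.~Fefferman, S.~Ivanov, M.~Lassas and H.~Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084.

\bibitem{FILN2} C.~Fefferman, S.~Ivanov, M.~Lassas and H.~Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

\bibitem{GPVW} C.~R.~Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.} 40 (2012).

\bibitem{GW} C.~R.~Genovese and L.~Wasserman. Adaptive confidence bands. \emph{Ann. Statist.} 36 (2008).

\bibitem{GMSS} A.~Gonz\'alez-Sanz, G.~Mordant, \'A.~Samperio and B.~Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976, 2025.

\bibitem{IW} N.~Ignatiadis and S.~Wager. Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117 (2022).

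\bibitem{KCLi} K.-C.~Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17 (1989).

\bibitem{LY} R.~Li and Z.~Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.

\bibitem{Low} M.~G.~Low. On nonparametric confidence intervals. \emph{Ann. Statist.} 25 (1997).

\bibitem{QY} W.~Qiao and Z.~Yao. Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270, 2026.

\bibitem{RvdV} J.~Robins and A.~van der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34 (2006).

\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48 (2020).

\bibitem{YSLY} Z.~Yao, J.~Su, B.~Li and S.-T.~Yau. Manifold fitting. arXiv:2304.07680, 2023.

\end{thebibliography}

\end{document}
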